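# Graphical model selection with latent variables of arbitrary distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Zhao, Fang and Deng (2017) estimate a sparse Gaussian graph in the presence of latent variables at the rate $\sqrt{p/n}$. They assume irrepresentability, an eigenvalue bound, and incoherence of the entire latent effect. We prove an entrywise error bound that holds for every latent distribution and every loading matrix. It yields their guarantees without the first two assumptions. It also shows that incoherence is unnecessary for latent variables whose linear combinations have no Gaussian convolution factor, a class containing all bounded and all discrete variables. For such variables, with fixed degree, rank and edge strength, $O(\log p)$ observations recover the graph under arbitrary bounded loadings. This class cannot be enlarged. Further confounders of any distribution may be present if their loadings are incoherent. The estimator does not use the latent distribution, and its sample size is optimal when the coherent confounders take finitely many values and the others are sufficiently spread out.

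**Keywords and phrases:** D-trace loss, Gaussian graphical models, identifiability, latent variable, model selection consistency, oracle inequality.

## 1. Introduction

The zeros of a Gaussian precision matrix encode conditional independence, and a sparse graph on $p$ nodes can be learned from a sample of size logarithmic in $p$ (Ravikumar et al., 2011). Unobserved variables replace the sparse matrix $S^*$ by $S^*-L^*$, with $L^*$ of low rank. Chandrasekaran et al. (2012) separated the two terms by penalized likelihood under joint Gaussianity.

Wu et al. (2017) studied the model $Y=BX+\varepsilon$, in which only $\varepsilon$ is Gaussian. Their motivation was that confounders such as batch effects are often discrete. Their Theorem 4.1 gives sign consistency and an entrywise error of order $\sqrt{p/n}$. It assumes sub-Gaussian tails, irrepresentability, a lower bound on the nonzero eigenvalues of $L^*$, and an identifiability condition that forces the whole latent effect to be spread over the coordinates.

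Other work relaxes some of these requirements. Ren and Zhou (2012) and Ren et al. (2015) reach the rate $\sqrt{\log p/n}$ when $L^*$ is small enough to be ignored. Shah et al. (2018) and Wang et al. (2021) remove dense confounding by spectral methods. Peng and Shen (2026) allow contamination and an indefinite $L^*$, and obtain exact recovery under irrepresentability.

All these results need the latent effect to be weak or spread out, and a method based on the covariance matrix cannot avoid this. If $S^*=I$ and one binary confounder acts on the first two coordinates, then $Y$ has the same covariance as a Gaussian vector with one edge and no confounder.

In this paper we use the non-Gaussianity of $X$ as information. In the D-trace loss, we replace the variance of each projection of $Y$ by the variance of its largest Gaussian component. Theorem 4.1 bounds the error of the resulting estimator for any law of $X$ and any $B$. It has three consequences.

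1. In the setting of Wu et al., their rates hold without irrepresentability or a lower bound on the eigenvalues of $L^*$. No tail condition is needed to estimate $S^*$ (Corollary 4.1).
2. Incoherence can be dropped for any block of latent variables that is free of Gaussian factors, even when arbitrary incoherent confounders are also present (Corollary 4.2). This is the main new conclusion.
3. If that block takes $k$ values and the smallest edge is $\theta$, order $\theta^{-2k}\log p$ observations suffice for bounded degree and rank and sufficiently small incoherence parameter (Corollary 4.3).

Proposition 4.1 shows that the class in the second statement is maximal and that the order in the third is optimal.

Section 2 describes the method and Section 3 its computation. Section 4 states the results, Section 5 discusses their limits, and the appendices contain the proofs.

## 2. Methodology

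### 2.1. Notation

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry or the supremum norm, and $\|\cdot\|_0$ for the number of nonzero entries. The orthogonal projection on a subspace $T$ is $P_T$, and $\mathbb R^J$ is the span of $\{e_j:j\in J\}$. The incoherence of a matrix $M$ is
$$\operatorname{inc}(M)=\max_i\|P_{\operatorname{col}(M)}e_i\|_2 .$$
The operator $\operatorname{Hard}(M,\lambda)$ sets to zero all entries of absolute value at most $\lambda$.

For a law $Q$ on $\mathbb R$, $H_{Q,s}$ is the distribution function of $Q*N(0,s)$. A random variable may stand in place of its law. The standard normal distribution function is $\Phi$. Finally,
$$u_{ij}^\pm=(e_i\pm e_j)/2,\qquad \mathcal U=\{u_{ij}^\pm:i\le j\}.$$

### 2.2. The GCD procedure

Let $p\ge2$ and let $Y_1,\dots,Y_n$ be independent copies of
$$Y=Z+\varepsilon,\qquad Z=BX,\qquad \varepsilon\sim N_p(0,\Sigma^*)\ \text{independent of }X. \tag{2.1}$$
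Here $\operatorname{rank}(B)\le r$ with $1\le r\le p$, and the law of $X$ is arbitrary. Each row of $S^*=(\Sigma^*)^{-1}$ has at most $d$ nonzero entries, counting the diagonal. For some $\kappa\ge1$ we assume
$$\|\Sigma^*\|_2\le\kappa,\qquad \max_i\|S^*e_i\|_2\le\kappa. \tag{2.2}$$
The rows of $S^*$ then have $\ell_1$ norm at most $\kappa\sqrt d$, so $\|S^*\|_2\le\kappa\sqrt d$. Put $V=4\kappa^3$ and $W=V+1$.

The D-trace loss of Zhang and Zou (2014) rests on the identity
$$2x^Tv-v^T\Sigma^*v=x^TS^*x-(v-S^*x)^T\Sigma^*(v-S^*x). \tag{2.3}$$
To use it we need an estimate of $v^T\Sigma^*v$. For a tolerance $\delta$, define
$$\hat H_v(z)=\frac1n\sum_{i=1}^n\Phi(z-v^TY_i),$$
$$q_\delta(v)=\sup\{s\in[0,V]:\|\hat H_v-H_{Q,1+s}\|_\infty\le\delta\text{ for some law }Q\}.$$
Thus $q_\delta(v)$ is the largest Gaussian variance compatible with the projected data. To allow for numerical error, let $\hat q(v)$ be any number satisfying
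$$q_\delta(v)-1/n\le\hat q(v)\le q_{2\delta}(v). \tag{2.4}$$

Fix a radius $\rho\ge0$ and a search set $\mathcal V\subset\{v:\|v\|_2\le2\kappa\}$. For a symmetric matrix $A$ and $u\in\mathcal U$, put
$$N_A(u)=\sup_{\|x-u\|_2\le3\rho/2}\ \sup_{v\in\mathcal V}\ \{2x^Tv-\hat q(v)-x^TAx\}, \tag{2.5}$$
computed to within $1/n$. Let $G(A)$ be the symmetric matrix with entries
$$G(A)_{ij}=N_A(u^+_{ij})-N_A(u^-_{ij}),\qquad i\le j.$$

The matrix $G(A)$ estimates $S^*-A$. Moving $x$ slightly away from $u$ removes incoherent confounders, while $\hat q$ discounts those without a Gaussian component. The Gaussian component D-trace (GCD) estimator is a sparse approximate zero of $G$, found by Algorithm 1.

### 2.3. Relations to other models

#### 2.3.1. Sparse plus low-rank decomposition

Conditions of the form "degree times squared incoherence is small" are familiar in matrix decomposition (Hsu et al., 2011; Netrapalli et al., 2014). Thresholding at decreasing levels, with an entrywise contraction argument, follows the latter paper. Searching over sums of a sparse and a small dense vector appears in Chernozhukov et al. (2017).

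#### 2.3.2. Deconvolution and mixtures

Identification through the absence of a normal factor goes back to Reiersøl (1950). Butucea and Matias (2005) and Schwarz and Van Bellegem (2010) study univariate deconvolution with an unknown noise level. The statistic $q_\delta$ is a one-sided bound in the sense of Donoho (1988), and a similar variance selector is used in arXiv:2612.13478.

For mixtures of $k$ Gaussians, the exponent $1/(2k)$ is known. Wu and Yang (2020) obtained it in one dimension, building on Lindsay (1989). Bui (2026) obtained the spectral-norm rate $(p/n)^{1/(2k)}$ for a common covariance matrix, and arXiv:2612.46005 gives rates that depend on separation. Those finite mixture models contain no continuous confounder.

## 3. Algorithm and tuning parameter selection

### 3.1. Numerical algorithm

**Algorithm 1.** If $\delta>1$, return $\hat S=0$. Otherwise:

1. Set $A_0=0$ and $\lambda_l=\kappa(4/5)^l$.
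2. For $l=0,1,\dots$, while $\lambda_l>1/n$, set
$$A_{l+1}=\operatorname{Hard}\big(A_l+G(A_l),\,2\lambda_l/5\big).$$
If a row of $A_{l+1}$ has more than $d$ nonzero entries, discard $A_{l+1}$ and leave the loop.
3. Return as $\hat S$ the retained iterate with the smallest $\|G(A_l)\|_\infty$.

For fixed $v$, the maximization over $x$ in (2.5) is a trust region problem. It is solved by an eigendecomposition and a scalar search (Moré and Sorensen, 1983).

The number $\hat q(v)$ is obtained by linear programming. Let $z_j=\hat H_v^{-1}(j/n)$ for $1\le j<n$. By monotonicity, restricting the supremum norm to these points changes it by at most $1/n$. For fixed $s$, consider the at most $n^2$ points $a$ at which some $\Phi((z_j-a)/\sqrt{1+s})$ is a multiple of $1/n$. Moving the mass of $Q$ to adjacent points of this set changes each $H_{Q,1+s}(z_j)$ by at most $1/n$. A linear program therefore computes $\inf_Q\|\hat H_v-H_{Q,1+s}\|_\infty$ to within $1/n$.

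This infimum is nondecreasing in $s$ and vanishes at $s=0$. Let $\hat q(v)$ be the largest multiple of $1/n$ in $[0,V]$ at which the program has value at most $\delta+1/n$. Then (2.4) holds whenever $\delta\ge2/n$, as will always be the case.

### 3.2. Choices of tuning parameters

We use two search sets. The first is
$$\mathcal V_A=\{w+h:\ \|w\|_0\le2d,\ \|w\|_2\le\kappa,\ \|h\|_2\le\kappa\sqrt d\,\rho\}.$$

The second, $\mathcal V_B$, is finite. It is built from an independent preliminary sample of size $n$, stored in the rows of a matrix $\mathbf Y$. Obtaining the two samples by splitting one affects only constants.

Let $\eta=\sqrt{p/n}$, and let $\hat{\mathcal W}$ be the span of the $r$ leading right singular vectors of $\mathbf Y$. Start a list with the subspaces $\mathbb R^K+\hat{\mathcal W}$, $|K|\le2d$. Appendix B fixes constants $c_0\le1$ and $C_0$ depending on $(\kappa,d,r)$. If $\eta<c_0$, put
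$$\hat R=(\mathbf Y^T\mathbf Y/n)^{-1},\qquad m=(r+1)d,\qquad \tau_0=(r+1)C_0\eta,$$
and do the following for all index sets $I,J$ with $|I|\le r$ and $|J|\le4rm$.

1. For each $i\le p$, find $y_i\in e_i+[-1,1]^I$ such that at most $m$ entries of $\hat Ry_i$ exceed $\tau_0$ in absolute value. This takes one linear program for each choice of exceptional entries. Skip $I$ if some $y_i$ does not exist.
2. Form $\operatorname{Hard}(\hat R[y_1,\dots,y_p],(2r+1)\tau_0)-\hat R$, set its rows in $J$ to zero, and call the result $M$. Let $T$ be the sum of $\mathbb R^J$ and the span of the $r$ leading left singular vectors of $M$.
3. Add to the list the subspaces $\mathbb R^K+\hat{\mathcal W}+T+\hat RT$, $|K|\le2d$.

In each listed subspace take a net of mesh $1/\{n(1+\|\mathbf Y\|_2)\}$ of the ball of radius $2\kappa$. The union of these nets is $\mathcal V_B$.

The list has at most $p^C$ members, each of dimension at most $C$, where $C=C(d,r)$. For fixed $(\kappa,d,r)$, the number of operations is therefore polynomial in $n$, $p$ and $\|\mathbf Y\|_2$. The tolerance $\delta$ is given in Theorem 4.1. No tuning parameter depends on the law of $X$.

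## 4. Theoretical analysis

### 4.1. Identifiability

A real random variable *has a Gaussian factor* if its law is $Q*N(0,\tau)$ for some law $Q$ and some $\tau>0$. We call a random vector *Gaussian-free* if none of its linear combinations has a Gaussian factor.

A variable with a Gaussian factor has an everywhere positive density, and its characteristic function is bounded in modulus by $e^{-\tau t^2/2}$. Hence bounded vectors, vectors whose law has an atom, and vectors with independent Laplace or gamma coordinates are all Gaussian-free.

We need a quantitative version of this notion. The *Gaussian content* $\omega(\zeta,\delta)$ of a random variable $\zeta$ is the supremum of those $\tau\in[0,V]$ for which there are a variable $\zeta'$, coupled with $\zeta$, and a law $Q$ such that
$$\mathsf E\min\{1,(\zeta-\zeta')^2\}\le\delta,\qquad \|H_{\zeta',W}-H_{Q,W+\tau}\|_\infty\le\delta. \tag{4.1}$$
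The Gaussian content of the model at radius $\rho$ is
$$\omega_\rho(\delta)=\max_{u\in\mathcal U}\ \inf_{\|x-u\|_2\le\rho}\ \omega(x^TS^*Z,\delta). \tag{4.2}$$

**Lemma 4.1.**

(a) *Always $\omega(\zeta,\delta)\ge\min\{\delta,V\}$, and $\omega(\zeta,\delta)=V$ for $\delta\ge1$.*

(b) *If $X_1$ is Gaussian-free and $b<\infty$, then $\sup_{\|a\|_2\le b}\omega(a^TX_1,\delta)\to0$ as $\delta\to0$.*

(c) *If $\zeta$ takes at most $k$ values, and distinct values differ by at least $\Delta\in(0,1]$, then*
$$\omega(\zeta,\delta)\le C(\kappa,k)\min\{\delta^{1/k},\ \delta/\Delta^{2k-2}\}.$$

The infimum in (4.2) removes incoherent confounders. Suppose that
$$Z=B_1X_1+B_2X_2,\qquad \operatorname{inc}(S^*B_2)\le\rho\le\frac1{18\sqrt d}, \tag{4.3}$$
where $X_2$ is arbitrary and may depend on $X_1$. Let $P$ project on $\operatorname{col}(S^*B_2)$. Then $\|Pu\|_2\le\rho$ for $u\in\mathcal U$, and the choice $x=u-Pu$ gives
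$$\omega_\rho(\delta)\le\max_{u\in\mathcal U}\omega(\zeta_u,\delta),\qquad \zeta_u=(u-Pu)^TS^*B_1X_1. \tag{4.4}$$

We next compare (4.3) with the condition of Wu et al. They take $\operatorname{Cov}(X)=I$, $\Sigma_Y=\operatorname{Cov}(Y)$ and $L^*=S^*-\Sigma_Y^{-1}$, so that $\operatorname{col}(L^*)=\operatorname{col}(S^*B)$. Let $P_*$ project on this space. Let $\Omega^*$ be the space of matrices supported on $\operatorname{supp}(S^*)$, and $T^*$ the space of matrices $P_*M_1+M_2P_*$. Define
$$\mu(\Omega^*)=\max_{0\ne M\in\Omega^*}\frac{\|M\|_2}{\|M\|_\infty},\qquad \xi(T^*)=\max_{0\ne M\in T^*}\frac{\|M\|_\infty}{\|M\|_2}.$$
Their identifiability condition is
$$\mu(\Omega^*)\xi(T^*)\le\frac12\Big(\frac{\nu\alpha}{(2-\nu)\beta}\Big)^2,\qquad 0<\nu<\tfrac12. \tag{4.5}$$
We need only one property of their constants $\alpha$ and $\beta$, immediate from the definitions. With $h(M)=(\Sigma_YM+M\Sigma_Y)/2$, every $M\in\Omega^*$ satisfies $\alpha\|M\|_\infty\le\|h(M)\|_\infty$ and $\|h(M)\|_2\le\beta\|M\|_2$.

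**Lemma 4.2.** *Let $d$ be the largest number of nonzero entries in a row of $S^*$, and let $\psi_1\le\psi_2$ be the extreme eigenvalues of $\Sigma_Y$. Under (4.5), $\operatorname{inc}(S^*B)\le1/(18\sqrt d)$, and (2.2) holds with $\kappa=\max\{1,\psi_2,2/\psi_1\}$.*

Their setting is thus contained in the case $B_1=0$ of (4.3).

### 4.2. Estimation and model selection consistency

Let $\theta>0$ be a lower bound on the absolute values of the nonzero entries of $S^*$.

**Theorem 4.1** (Oracle inequality). *Assume (2.1) and (2.2), and let $0\le\rho\le1/(18\sqrt d)$. Run Algorithm 1 in either of the following ways, with $C_1$ sufficiently large.*

(a) *For $t>0$ and $C_1=C_1(\kappa)$, use $\mathcal V_A$ and*
$$\delta=C_1\sqrt{\frac{d\log(ep/d)+r+d\rho^2p+t}{n}}.$$
*If $\rho=0$, the term $r$ may be omitted.*

(b) *For $C_1=C_1(\kappa,d,r)$, use $\mathcal V_B$ and*
$$\delta=C_1\sqrt{\frac{\log p+\rho^4p}{n}}.$$

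*Then, with probability at least $1-e^{-t}$ in case (a) and $1-1/p$ in case (b),*
$$\|\hat S-S^*\|_\infty\le350\,\omega_\rho(3\delta). \tag{4.6}$$
*If also $\theta>700\,\omega_\rho(3\delta)$, then on the same event*
$$\operatorname{sign}\{\operatorname{Hard}(\hat S,\theta/2)\}=\operatorname{sign}(S^*). \tag{4.7}$$

The proof is in Appendix C. We first apply the theorem when the whole latent effect is incoherent.

**Corollary 4.1.** *Suppose (4.3) holds with $B_1=0$. There is $C_2=C_2(\kappa)$ such that, on the event of Theorem 4.1, $\tilde S=\operatorname{Hard}(\hat S,C_2\delta)$ has no false edges and*
$$\|\tilde S-S^*\|_\infty\le2C_2\delta.$$
*Its signs are those of $S^*$ if $\theta>2C_2\delta$. If $\operatorname{Cov}(X)=I$ and the sample covariance $\Sigma_n$ is invertible, then $\tilde L=\tilde S-\Sigma_n^{-1}$ satisfies*
$$\|\tilde L-L^*\|_2\le2C_2\,\mu(\Omega^*)\delta+\|\Sigma_n^{-1}-\Sigma_Y^{-1}\|_2.$$

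With their best tuning, Wu et al. obtain the orders $\sqrt{p/n}$ for $S^*$ and $\mu(\Omega^*)\sqrt{p/n}$ for $L^*$. In case (a) with $t=p$ we always have $\delta\le2C_1\sqrt{p/n}$. For sub-Gaussian $Y$ and $n\gtrsim p$, their Lemma D.1 makes the last term above $O(\sqrt{p/n})$. By Lemma 4.2, both rates and sign consistency therefore follow without irrepresentability or a lower bound on the eigenvalues of $L^*$.

The new bound can be much smaller. For bounded $d$ and $r$ and $\rho\lesssim(\log p/p)^{1/4}$, case (b) gives the rate $\sqrt{\log p/n}$, whatever the strength or the tails of the confounders.

The next two corollaries allow coherent loadings.

**Corollary 4.2.** *Suppose (4.3) holds, $X_1$ is Gaussian-free, and*
$$\max_i\|B_1^Te_i\|_2+\rho\|B_1\|_2\le b.$$
*There is $C_3$, depending only on $\kappa,d,r,b,\theta$ and the law of $X_1$, such that version (b) of the estimator satisfies (4.7) with probability at least $1-1/p$ whenever*
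$$n\ge C_3(\log p+\rho^4p).$$
*In particular, if $X$ itself is Gaussian-free, then $n\ge C_3\log p$ suffices for every $B$ whose rows have norm at most $b$.*

**Corollary 4.3.** *Suppose (4.3) holds and $X_1$ takes at most $k$ values. On the event of Theorem 4.1,*
$$\|\hat S-S^*\|_\infty\le C(\kappa,k)\min\{\delta^{1/k},\ \delta/\Delta^{2k-2}\},$$
*where $\Delta\in(0,1]$ is any lower bound on the gaps between distinct values of each $\zeta_u$. In particular, for arbitrary $B_1$, arbitrary values and arbitrary probabilities, version (b) satisfies (4.7) with probability at least $1-1/p$ when*
$$n\ge C(\kappa,d,r,k)\,\theta^{-2k}(\log p+\rho^4p).$$

The estimator uses neither $k$ nor $\Delta$, and it attains the parametric rate when $\Delta$ is bounded below. Both corollaries are sharp in the following sense.

**Proposition 4.1.** *Let $\kappa=d=2$ and $p\ge4$.*

(a) *If $X$ is not Gaussian-free, there is a model with latent vector $X$ that gives $Y$ the same law as a model with a Gaussian-free latent variable and a different graph. Hence an estimator that is consistent for all Gaussian-free laws and all loadings fails, for some loadings, under every other latent law.*

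(b) *Let $\theta\le1/4$ and $n\le c(k)\theta^{-2k}\log p$. Every estimator of $\operatorname{sign}(S^*)$ errs with probability at least $1/4$ on some model with $r=1$, a latent variable taking at most $k$ values, and nonzero entries of $S^*$ at least $\theta$ in absolute value.*

**Remark 4.1.** Theorem 4.1 also covers weak confounding. By (4.1) and Lemma 4.1(c),
$$\omega(\zeta,\delta)\le\omega(0,2\delta+2\mathsf E\zeta^2)\le C(\delta+\mathsf E\zeta^2).$$
For standardized $X$, the identity $L^*=S^*B(I+B^TS^*B)^{-1}B^TS^*$ gives
$$\mathsf E(u^TS^*Z)^2\le(1+\psi_2\|S^*\|_2)\|L^*\|_\infty.$$
For bounded $d$ and $\psi_2$, the choice $\rho=0$ thus has error $O(\sqrt{\log p/n}+\|L^*\|_\infty)$. This is the type of bound obtained by Ren and Zhou (2012).

## 5. Conclusion

In model (2.1), the error in estimating the graph is controlled by the Gaussian content of the latent effect in a few directions. Incoherence is one way to make this content small. Discreteness and boundedness are others, and one estimator exploits them together.

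The results concern a new estimator, and say nothing further about the convex program of Wu et al. We have no polynomial-time implementation of version (a). The exponent in the running time of version (b) grows with $d$ and $r$, and no numerical study is reported. The constant $C_3$ comes from compactness and is not explicit. We do not claim optimal dependence on $d$, or on $\rho$ when $\rho^4p\gg\log p$. Under their stronger assumptions, Ren et al. (2015) have a better dependence on $d$. Finally, the proofs rely on $\varepsilon$ being Gaussian and independent of $X$.

## Appendix A: Proofs of Lemmas 4.1 and 4.2

In the appendices we write $S,\Sigma$ for $S^*,\Sigma^*$. We often use the fact that convolution with a probability measure does not increase the supremum distance between distribution functions.

*Proof of Lemma 4.1.* Let $\gamma$ be an independent standard normal variable.

(a) Take $\tau=\min\{\delta,V\}$, $\zeta'=\zeta+\sqrt\tau\gamma$, and $Q$ the law of $\zeta$. For $\delta\ge1$, the constraints (4.1) are vacuous.

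(b) Suppose the claim fails. Then there are $a_j\to a$, $\delta_j\to0$ and $\tau>0$ such that (4.1) holds for $a_j^TX_1$ with some $\zeta_j'$, $Q_j$ and $\tau_j\ge\tau$. Absorbing the excess variance in $Q_j$, we may take $\tau_j=\tau$.

Now $\zeta'_j\to a^TX_1$ in law, so $H_{Q_j,W+\tau}\to H_{a^TX_1,W}$ pointwise. If $f$ is the characteristic function of $a^TX_1$, the characteristic functions of $Q_j$ converge to $f(t)e^{\tau t^2/2}$. By Lévy's continuity theorem this limit is a characteristic function. Thus $a^TX_1$ has a Gaussian factor, a contradiction.

(c) We use a bounded analogue of the squared polynomial in Lindsay's moment method. Let $z_j$ run over the values of $\zeta$, and put
$$F(y)=\prod_j\big[1-\exp\{-(y-z_j)^2/(4kW)\}\big].$$
Expanding the product writes $F-1$ as a sum of fewer than $2^k$ terms
$$\pm c\exp\{-(y-z)^2/(2w)\},\qquad 0<c\le1,\quad w\ge2W.$$
Each term is the convolution of $N(0,W)$ with
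$$\pm c\sqrt{w/(w-W)}\,\exp\{-(y-z)^2/(2(w-W))\},$$
whose total variation is at most $2\sqrt2$. Hence $F=g*N(0,W)$ for a function $g$ of total variation at most $2^{k+2}$.

Let $\tau>0$, $\zeta'$ and $Q$ satisfy (4.1). Since $F(\zeta')\le\min\{1,(\zeta-\zeta')^2\}$, integration by parts gives
$$\int\mathsf EF(y+\sqrt\tau\gamma)\,Q(dy)=\int g\,dH_{Q,W+\tau}\le\mathsf EF(\zeta')+2^{k+2}\delta\le(1+2^{k+2})\delta.$$

For each $y$, with probability at least $1/2$, the point $y+\sqrt\tau\gamma$ is at distance at least $\sqrt\tau/(2k)$ from every $z_j$. It is always at distance at least $\Delta/2$ from all but at most one of them. Since $\tau\le V$ and $\Delta\le1$, the left side is at least $c(\kappa,k)\,\tau\max\{\tau,\Delta^2\}^{k-1}$. Both bounds follow. □

*Proof of Lemma 4.2.* The choice $M=e_1e_1^T$ gives $\alpha\le\|h(M)\|_\infty\le\|h(M)\|_2\le\beta$. So the right side of (4.5) is at most $1/18$.

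The indicator matrix of the support of a fullest row shows that $\mu(\Omega^*)\ge\sqrt d$. The matrices $P_*e_ie_i^T$ show that $\xi(T^*)\ge\operatorname{inc}(SB)$. This proves the first claim.

Next, $\Sigma\preceq\Sigma_Y\preceq\psi_2I$ and $0\preceq L^*\preceq S$. Put $a=\max_i\|Se_i\|_2$, so that $\|S\|_2\le\sqrt d\,a$. From $Se_i=\Sigma_Y^{-1}e_i+L^*P_*e_i$ we obtain $a\le1/\psi_1+a/18$. Hence $a\le2/\psi_1$. □

## Appendix B: Properties of the search set $\mathcal V_B$

Here $C$ depends only on $(\kappa,d,r)$. We begin with a fact from linear algebra.

**Lemma B.1.** *Let $\Gamma\succeq0$, $\lambda>0$ and $\|(I-P_T)\Gamma\|_2\le\lambda$. Let $P_+$ be the spectral projection of $\Gamma$ for eigenvalues above $2\lambda$. For every $a_0$ there is $a\in T$ with $P_+a=P_+a_0$ and $\|a\|_2\le\frac32\|a_0\|_2$.*

*Proof.* We have $\|(I-P_T)P_+\|_2\le1/2$, so $D=P_+P_TP_+\succeq\frac34P_+$. Take $a=P_TD^\dagger a_0$, where $\dagger$ denotes the pseudoinverse. Then $P_+a=P_+a_0$ and $\|a\|_2^2=a_0^TD^\dagger a_0\le\frac43\|a_0\|_2^2$. □

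Write the preliminary sample as $\mathbf Y=\mathbf Z+\mathbf E$.

**Lemma B.2.** *Let $n\ge\max\{r,\log p\}$. With probability at least $1-1/(3p)$, the following holds for all $u\in\mathcal U$ and all $x_0$ with $\|x_0-u\|_2\le\rho$. There are a vector $x$ and a vector $v$ in a listed subspace such that*
$$\|x-u\|_2\le3\rho/2,\qquad \|v-Sx\|_2^2+\frac1n\|\mathbf Z(v-Sx_0)\|_2^2\le C\rho^2\eta. \tag{B.1}$$
*On the same event, $\|\mathbf Z\|_2\le\|\mathbf Y\|_2+C\sqrt n$.*

*Proof.* We use the standard bounds given by a net argument and Bernstein's inequality (Vershynin, 2018, Section 4.6). Let $\mathbf G$ have $N$ independent $N(0,\Lambda)$ rows, with $\|\Lambda\|_2\le\kappa$ and $\operatorname{rank}\Lambda\le q$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\mathbf G\|_2^2\le C(N+q+t),$$
$$\|\mathbf G^T\mathbf G-N\Lambda\|_2\le C\{\sqrt{N(q+t)}+q+t\},$$
$$\|\mathbf G\mathbf G^T-\operatorname{tr}(\Lambda)I\|_2\le C\{\sqrt{q(N+t)}+N+t\}.$$

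Let $P_B$ project on $\operatorname{col}(B)\subset\mathbb R^p$, and let $\Pi$ project on $\operatorname{col}(\mathbf Z)\subset\mathbb R^n$. Conditionally on $\mathbf Z$, apply these bounds to $\mathbf E$, $\mathbf EP_B$, $\mathbf E(I-P_B)$, $\Pi\mathbf E$ and $(I-\Pi)\mathbf E$, the last two after a rotation of $\mathbb R^n$. Take $t=\log(15p)\le C\min\{n,p\}$. In particular $\|\mathbf EP_B\|_2\le C\sqrt n$. The last assertion follows because $\mathbf Z=(\mathbf Y-\mathbf E)P_B$.

*Case 1: $\eta<c_0$.* Put
$$\tilde\Sigma=\mathbf E^T(I-\Pi)\mathbf E/n,\qquad \tilde\Gamma=\mathbf Y^T\Pi\mathbf Y/n,$$
so that $\hat R^{-1}=\tilde\Sigma+\tilde\Gamma$. We have $\|\tilde\Sigma-\Sigma\|_2\le C\eta$ and $\|\Pi\mathbf E\|_2^2\le Cp$. Choose $c_0$ small and $C_0$ large so that $E_0=\tilde\Sigma^{-1}-S$ satisfies $\|E_0\|_2\le C_0\eta$. Then
$$\hat R=S-L+E_0,\qquad L=\tilde\Sigma^{-1}-\hat R\succeq0,\qquad \operatorname{rank}L\le r,\qquad\|\hat R\|_2\le C.$$
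Moreover $\hat R\tilde\Gamma\hat R=L-L\tilde\Sigma L\preceq L$. Since $\mathbf Z=\Pi\mathbf Y-\Pi\mathbf E$, every $y$ satisfies
$$\frac1n\|\mathbf Z\hat Ry\|_2^2\le2y^TLy+C\eta^2\|y\|_2^2. \tag{B.2}$$

We first show that one of the spaces $T$ of Section 3.2 satisfies
$$\|(I-P_T)L\|_2\le C\eta. \tag{B.3}$$
By Cramer's rule, a basis of maximal volume chosen from a finite family of vectors represents each member with coefficients in $[-1,1]$ (cf. Goreinov and Tyrtyshnikov, 2001). Choose disjoint sets $I_1,\dots,I_{2m+1}$ successively, each indexing such a basis for the columns of $L$ not yet chosen. Empty sets are allowed. Let $I=I_1$. Let $J$ be the union of all these sets and of the supports of $Se_l$, $l\in I$. Then $|J|\le4rm$.

For each $i$, some $y\in e_i+[-1,1]^I$ has $Ly=0$. It passes the test in Section 3.2, because $\|Sy\|_0\le m$ and $\|E_0y\|_\infty\le\tau_0$. So $I$ is not skipped.

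Now let $y_i$ be the vector actually selected. All but at most $2m$ entries of
$$Ly_i=Sy_i+E_0y_i-\hat Ry_i$$
are bounded by $2\tau_0$ in absolute value. One of the sets $I_l$ avoids the exceptional entries. For $j\notin J$, row $j$ of $L$ is a combination of the rows in that set with coefficients in $[-1,1]$. Therefore $|(Ly_i)_j|\le2r\tau_0$. Also $(Sy_i)_j=S_{ji}$ for such $j$, and so
$$|(\hat Ry_i)_j-S_{ji}|\le(2r+1)\tau_0,\qquad j\notin J.$$

After thresholding, the error in the rows outside $J$ is supported on $\operatorname{supp}(S)$ and has entries at most $2(2r+1)\tau_0$. Its spectral norm is thus at most $C\eta$. It follows that $M$ is within $C\eta$ of $(I-P_{\mathbb R^J})L$, a matrix of rank at most $r$. The $(r+1)$th singular value of $M$ is then at most $C\eta$. Since $T$ contains $\mathbb R^J$, this proves (B.3).

Apply Lemma B.1 with $\Gamma=L$ and $a_0=x_0-u$. Put $x=u+a$ and $y=a-a_0$. Then $\|x-u\|_2\le3\rho/2$ and $\|y\|_2\le5\rho/2$. Since $P_+y=0$, we also have $\|Ly\|_2\le C\eta\rho$. Define
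$$v_1=Sx_0+\hat Ry,\qquad v_2=Su+\hat Ra+P_TLa.$$
Both are within $C\eta\rho$ of $Sx$, because
$$v_1-Sx=(E_0-L)y,\qquad v_2-Sx=E_0a-(I-P_T)La.$$

The vector $v=v_2+P_{\hat{\mathcal W}}(v_1-v_2)$ lies in a listed subspace, and $\|v-Sx\|_2\le C\eta\rho$. Since $\operatorname{rank}\mathbf Z\le r$,
$$\|\mathbf Z(I-P_{\hat{\mathcal W}})\|_2\le2\|\mathbf E\|_2\le C\sqrt n.$$
Hence $\|\mathbf Z(v-v_1)\|_2^2/n\le C\eta^2\rho^2$. By (B.2), $\|\mathbf Z(v_1-Sx_0)\|_2^2/n\le C\eta\rho^2$. This proves (B.1).

*Case 2: $\eta\ge c_0$.* Put $\mathbf F=\mathbf YP_B$ and $\sigma=\operatorname{tr}\{\Sigma(I-P_B)\}$. Then
$$\mathbf Y\mathbf Y^T=\mathbf F\mathbf F^T+\mathbf E(I-P_B)\mathbf E^T,\qquad \|\mathbf Y\mathbf Y^T-\sigma I-\mathbf F\mathbf F^T\|_2\le\lambda/2,$$
where $\lambda=C\sqrt{pn}$. Let $T$ be the span of the $r$ leading left singular vectors of $\mathbf Y$. By Weyl's inequality, the remaining eigenvalues of $\mathbf Y\mathbf Y^T-\sigma I$ are at most $\lambda/2$ in absolute value. Thus $\|(I-P_T)\mathbf F\mathbf F^T\|_2\le\lambda$.

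Take $\Gamma=\mathbf F\mathbf F^T$ in Lemma B.1. Write $\mathbf F_1=P_+\mathbf F$ and $\mathbf F_2=\mathbf F-\mathbf F_1$, so that $\|\mathbf F_2\|_2\le\sqrt{2\lambda}$. Let
$$h_0=S(x_0-u),\qquad a_0=(\mathbf F_1^T)^\dagger h_0.$$
The lemma gives $a\in T$ with $\mathbf F_1^Ta=\mathbf F_1^Ta_0$ and $\|a\|_2\le C\rho/\sqrt\lambda$. The vector $h=\mathbf Y^Ta$ lies in $\hat{\mathcal W}$, and
$$\|P_Bh\|_2=\|\mathbf F_1^Ta_0+\mathbf F_2^Ta\|_2\le C\rho,\qquad \|(I-P_B)h\|_2^2\le Cp\|a\|_2^2\le C\rho^2\eta.$$

Also $\mathbf F_1h=\mathbf F_1\mathbf F_1^Ta_0=\mathbf F_1h_0$. As $\mathbf Z=\mathbf F-\mathbf EP_B$,
$$\|\mathbf Z(h-h_0)\|_2\le(\|\mathbf F_2\|_2+\|\mathbf EP_B\|_2)\,\|P_B(h-h_0)\|_2\le C(\sqrt\lambda+\sqrt n)\rho.$$
Since $\lambda/n=C\eta$ and $\eta\ge c_0$, (B.1) holds with $x=u$ and $v=Su+h$. □

## Appendix C: Proof of Theorem 4.1

We use two standard results on empirical processes.

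* **VC inequality.** For $n$ independent copies of a vector in a $q$-dimensional space, with probability at least $1-e^{-t}$, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt{(q+1+t)/n}$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality.
* **Dudley's inequality.** Suppose the increments of a process have sub-Gaussian norm at most $K$ times a metric with covering numbers $\mathcal N(s)$. With probability at least $1-2e^{-t}$, its oscillation is at most $CK\{\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds+\sqrt t\,\mathrm{diam}\}$ (Vershynin, 2018, Theorem 8.1.6).

If $\delta>1$, then $\|\hat S-S\|_\infty\le\kappa\le V=\omega_\rho(3\delta)$. So assume $\delta\le1$, and write $\bar\omega=\omega_\rho(3\delta)$. Lemma 4.1(a) gives $\bar\omega\ge\delta\ge2/n$.

Let $H_v=H_{v^TZ,\,1+v^T\Sigma v}$, which is the expectation of $\hat H_v$. The argument has three steps.

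*Step 1.* With the stated probability, the search set has the following two properties.

* **(V1)** $\|\hat H_v-H_v\|_\infty\le\delta$ for all $v\in\mathcal V$.
* **(V2)** For all $u\in\mathcal U$ and $\|x_0-u\|_2\le\rho$, there are $v\in\mathcal V$ and $x$ with $\|x-u\|_2\le3\rho/2$ such that
$$(v-Sx)^T\Sigma(v-Sx)\le\delta,\qquad \mathsf E\min\{1,((v-Sx_0)^TZ)^2\}\le\delta.$$
The expectation is over an independent copy of $Z$.

*Step 2.* Under (V1) and (V2), $G(A)$ approximates $S-A$ for sparse $A$.

*Step 3.* Algorithm 1 turns this approximation into (4.6).

*Proof of Step 1 in case (a).* Property (V2) holds with $x=x_0$ and $v=Su+S(x_0-u)$.

If $\rho=0$, (V1) follows from the VC inequality on each of at most $(ep/d)^{2d}$ coordinate subspaces. This does not involve $r$.

For general $\rho$, condition on $Z_1,\dots,Z_n$. The vectors $(z-v^TZ_i)_{i\le n}$ lie in a subspace $\mathcal A\subset\mathbb R^n$ of dimension at most $r+1$. On $\mathcal A\times\mathcal V_A$ consider the process
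$$\mathcal Z(a,v)=\frac1n\sum_i\{\Phi(a_i-v^T\varepsilon_i)-\mathsf E\Phi(a_i-v^T\varepsilon_i)\}.$$
For real $y$ and $g$,
$$\Phi'(y-g)\le\frac1{1+(y-g)^2}\le\frac{2(1+g^2)}{1+y^2}.$$
Integrating and using $\min\{1,s\}\le\sqrt s$, we get
$$|\Phi(a_i-g)-\Phi(a_i'-g)|\le\sqrt2\,(1+|g|)\,|\arctan a_i-\arctan a_i'|^{1/2}.$$
Also $\Phi$ is 1-Lipschitz, and $v^T\varepsilon_i$ has variance at most $V$. By independence, the increments of $\mathcal Z$ have sub-Gaussian norm at most
$$\frac C{\sqrt n}\{\|v-v'\|_2+\varrho(a,a')\},\qquad \varrho(a,a')^2=\frac1n\sum_i|\arctan a_i-\arctan a_i'|.$$

The functions $i\mapsto\arctan a_i$ form a bounded VC-subgraph class of index at most $r+3$. Hence $\log\mathcal N(s)\le Cr\log(C/s)$ for $(\mathcal A,\varrho)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). Covering the sparse part and the ball separately bounds the entropy integral of $\mathcal V_A$ by
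$$C\{\sqrt{d\log(ep/d)}+\rho\sqrt{dp}\}.$$
Both diameters are at most $C(\kappa)$. Dudley's inequality and Hoeffding's inequality at one point give $\sup|\mathcal Z|\le\delta/2$ with probability at least $1-e^{-t}/2$.

The conditional mean of $\hat H_v$ is $H_{Q,1+v^T\Sigma v}$, where $Q$ is the empirical law of the $v^TZ_i$. By the VC inequality in $\operatorname{col}(B)$, it is within $\delta/2$ of $H_v$ for all $v$, with probability at least $1-e^{-t}/2$. This proves (V1).

*Proof of Step 1 in case (b).* Condition on the preliminary sample. The VC inequality and a union bound over the $p^C$ listed subspaces give (V1) with probability at least $1-1/(3p)$.

Since $\delta\le1$ and $C_1$ is large, Lemma B.2 applies. Note that $\rho^2\eta\le\delta/C_1$ and $\|Sx\|_2\le13\kappa/12$. So the vector $v$ in (B.1) has norm at most $2\kappa$. Replacing it by a nearest net point changes $\|v-Sx\|_2$ and $\|\mathbf Z(v-Sx_0)\|_2/\sqrt n$ by at most $C/n$.

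The function $\min\{1,y^2\}$ has total variation 2. By the VC inequality in $\operatorname{col}(B)$, with probability at least $1-1/(3p)$, all $w$ satisfy
$$\mathsf E\min\{1,(w^TZ)^2\}\le\frac1n\|\mathbf Zw\|_2^2+C\sqrt{\frac{\log p}n}.$$
None of the constants $C$ depends on $C_1$, so (V2) follows for $C_1$ large.

*Proof of Step 2.* Let $v\in\mathcal V$ and $s_0=v^T\Sigma v\le V$. By (V1), $q_\delta(v)\ge s_0$. So (2.3) and (2.4) give
$$2x^Tv-\hat q(v)\le x^TSx+1/n\qquad\text{for all }x. \tag{C.1}$$

Now take $x_0,x,v$ as in (V2). Suppose $s>s_0$ is admissible in the definition of $q_{2\delta}(v)$, with law $Q$. Then $\|H_v-H_{Q,1+s}\|_\infty\le3\delta$. Convolving with $N(0,V-s_0)$ gives
$$\|H_{v^TZ,W}-H_{Q,W+s-s_0}\|_\infty\le3\delta.$$
Use $\zeta=x_0^TSZ$ and $\zeta'=v^TZ$ in (4.1). This shows that $\hat q(v)\le s_0+\omega(x_0^TSZ,3\delta)$. By (2.3),
$$2x^Tv-\hat q(v)\ge x^TSx-\delta-\omega(x_0^TSZ,3\delta). \tag{C.2}$$

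Let $D=S-A$ have at most $d'$ nonzero entries per row. Then $\|Du\|_2\le\sqrt{d'}\|D\|_\infty$ and $\|D\|_2\le d'\|D\|_\infty$. For $\|x-u\|_2\le3\rho/2\le1/(12\sqrt d)$, it follows that
$$|x^TDx-u^TDu|\le c_{d'}\|D\|_\infty,\qquad c_{d'}=\frac16\sqrt{\frac{d'}d}+\frac{d'}{144d}.$$

Combine this with (C.1) and (C.2), optimize over $x_0$, and include the numerical error $1/n$. With $\epsilon=3\bar\omega$ we obtain
$$|N_A(u)-u^TDu|\le\epsilon+c_{d'}\|D\|_\infty.$$
Since $D_{ij}=(u_{ij}^+)^TDu_{ij}^+-(u_{ij}^-)^TDu_{ij}^-$,
$$\|G(A)-(S-A)\|_\infty\le2\epsilon+2c_{d'}\|S-A\|_\infty. \tag{C.3}$$
Here $2c_d<0.35$ and $2c_{2d}<0.5$.

*Proof of Step 3.* Suppose that $\operatorname{supp}(A_l)\subset\operatorname{supp}(S)$ and $\|A_l-S\|_\infty\le\lambda_l$. This is true for $l=0$. If $\lambda_l\ge40\epsilon$, then (C.3) with $d'=d$ gives
$$\|A_l+G(A_l)-S\|_\infty\le0.4\lambda_l.$$
Thresholding removes all entries outside $\operatorname{supp}(S)$ and leaves an error of at most $0.8\lambda_l=\lambda_{l+1}$. So $A_{l+1}$ is retained and has the same two properties.

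Since $40\epsilon>1/n$, some retained iterate is supported on $\operatorname{supp}(S)$ and has error at most $40\epsilon$. By (C.3), this iterate has $\|G(A_l)\|_\infty\le56\epsilon$. Therefore $\|G(\hat S)\|_\infty\le56\epsilon$.

The matrix $S-\hat S$ has at most $2d$ nonzero entries per row. Applying (C.3) once more,
$$\|\hat S-S\|_\infty\le58\epsilon+\tfrac12\|\hat S-S\|_\infty.$$
Thus $\|\hat S-S\|_\infty\le116\epsilon\le350\bar\omega$, which is (4.6). If $\theta>700\bar\omega$, the error is less than $\theta/2$, and (4.7) follows. □

## Appendix D: Proofs of the corollaries and of Proposition 4.1

*Proof of Corollary 4.1.* In (4.4) every $\zeta_u$ is zero. Lemma 4.1(c) with $k=1$ and (4.6) give $\|\hat S-S\|_\infty\le C_2\delta$. The claims about $\tilde S$ follow by thresholding. For the last claim, use $\tilde S-S\in\Omega^*$ and
$$\tilde L-L^*=(\tilde S-S)-(\Sigma_n^{-1}-\Sigma_Y^{-1}).\qquad\square$$

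*Proof of Corollary 4.2.* In (4.4), $\zeta_u=a_u^TX_1$ with
$$\|a_u\|_2\le\|Su\|_1\max_i\|B_1^Te_i\|_2+\rho\|S\|_2\|B_1\|_2\le\kappa\sqrt d\,b.$$
By Lemma 4.1(b), there is $\delta_0>0$ such that $700\,\omega_\rho(3\delta)<\theta$ for $\delta\le\delta_0$. It depends only on $\kappa,d,b,\theta$ and the law of $X_1$. Take $C_3=(C_1/\delta_0)^2$. The final statement is the case $B_2=0$, $\rho=0$. □

*Proof of Corollary 4.3.* Each $\zeta_u$ takes at most $k$ values. Combine (4.4), Lemma 4.1(c) and Theorem 4.1. □

*Proof of Proposition 4.1.* (a) Let $a^TX$ have a Gaussian factor and characteristic function $f$. The set of $\tau\ge0$ for which $f(t)e^{\tau t^2/2}$ is a characteristic function is bounded, and it is closed by Lévy's theorem. Let $\tau>0$ be its maximum. Then $a^TX$ has law $Q*N(0,\tau)$, where $Q$ is Gaussian-free.

Put $w=c(e_1+e_2)$ with $c>0$ small. In the first model take $B=wa^T$ and $\Sigma=I$. In the second take latent law $Q$, loading $w$ and $\Sigma=I+\tau ww^T$. Both satisfy (2.2) and give the same law of $Y$. Only the second has the edge $\{1,2\}$.

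(b) We use the quadrature construction of Wu and Yang (2020) at an unknown location. Let $X$ have the $k$-point Gauss–Hermite law, whose first $2k-1$ moments are those of $N(0,1)$. For $l\le N=\lfloor p/2\rfloor$, put $b_l=\sqrt\theta(e_{2l-1}+e_{2l})$. Let $\mathsf P_l$ be the model with $B=b_l$ and $\Sigma=I-b_lb_l^T$. Its precision matrix
$$I+b_lb_l^T/(1-2\theta)$$
satisfies (2.2) and has one edge, of weight at least $\theta$. Let $\mathsf P_0=N(0,I)$, which has no edge.

For the Hermite polynomials $\mathrm{He}_j$, put $\alpha_j=\mathsf E\,\mathrm{He}_j(X)$. Then $\alpha_j=0$ for $1\le j<2k$. Cramér's inequality $|\mathrm{He}_j(x)|\le1.09\sqrt{j!}\,e^{x^2/4}$ gives $\alpha_j^2/j!\le C(k)$. By Mehler's expansion,
$$\chi^2(\mathsf P_l\|\mathsf P_0)=\sum_{j\ge2k}\frac{\alpha_j^2}{j!}(2\theta)^j\le C(k)\theta^{2k}.$$

Under $\mathsf P_0$, the likelihood ratios for different $l$ are independent. Therefore
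$$\chi^2\Big(\frac1N\sum_l\mathsf P_l^{\otimes n}\,\Big\|\,\mathsf P_0^{\otimes n}\Big)\le\frac{\exp\{C(k)n\theta^{2k}\}}N\le1$$
when $c(k)$ is small. The total variation distance is then at most $1/2$. Any test for the presence of an edge thus errs with probability at least $1/4$ under one of these models. □

## References

Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11:309–340.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40:1935–1967.

Chernozhukov, V., Hansen, C., and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *The Annals of Statistics*, 45:39–76.

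Donoho, D. L. (1988). One-sided inference about functionals of a density. *The Annals of Statistics*, 16:1390–1420.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51.

Hsu, D., Kakade, S. M., and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 57:7221–7234.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *The Annals of Statistics*, 17:722–740.

*Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates.* Preprint, arXiv:2612.13478.

Moré, J. J. and Sorensen, D. C. (1983). Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4:553–572.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., and Jain, P. (2014). Non-convex robust PCA. In *Advances in Neural Information Processing Systems 27*.

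Peng, C. and Shen, X. (2026). Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18:375–389.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43:991–1026.

Ren, Z. and Zhou, H. H. (2012). Discussion: latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40:1989–1996.

Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statistics & Probability Letters*, 80:236–241.

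*Separation-dependent minimax rates for finite location-scale Gaussian mixtures.* Preprint, arXiv:2612.46005.

Shah, R. D., Frot, B., Thanei, G.-A., and Meinshausen, N. (2018). RSVP-graphs: fast high-dimensional covariance matrix estimation under latent confounding. arXiv:1811.01076.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, K., Franks, A., and Oh, S.-Y. (2021). Learning Gaussian graphical models with latent confounders. arXiv:2105.06600.

Wu, C., Zhao, H., Fang, H., and Deng, M. (2017). Graphical model selection with latent variables. *Electronic Journal of Statistics*, 11:3485–3521.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48:1981–2007.

Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via Lasso penalized D-trace loss. *Biometrika*, 101:103–120.
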